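\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\uv}{\mathsf{v}}
\newcommand{\gs}{\mathfrak{g}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Subset Sums and the Price of Causality in Wasserstein Tracking by Unequal Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emerick, Patterson and Bamieh solved a one-dimensional swarm tracking problem that trades a Wasserstein assignment cost against $\alpha^2$ times a motion cost. Their controls use the entire future of the demand, and they ask for causal and higher-dimensional versions. We determine how much must be lost when both extensions are made at once, for $N$ indivisible agents of prescribed masses in a compact convex domain of dimension at least two. The answer is arithmetic. Let $\gamma$ be the least relative difference in total mass between two groups of agents that have no mass value in common. For $\gamma>0$, the best competitive ratio of a randomized controller with preview $h$ is $1+(\sqrt\gamma+\gamma h/\alpha)^{-1}$, up to a factor polynomial in $N$. The same holds for deterministic controllers up to a factor depending only on $N$. For $\gamma=0$, as with masses $1/4,1/4,1/2$, no finite preview gives a finite ratio, and a small noncausal average cost $\varepsilon$ becomes a worst-case causal cost of order $\sqrt\varepsilon$ over long horizons. Without preview, any $N$ distinct masses within a factor of two of each other force a ratio of order at least $2^{N/2}/\sqrt N$, and this exponential rate is sharp.
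\end{abstract}

\section{Introduction}

A fleet of mobile servers often contains vehicles of several capacities, and its operator seldom knows far in advance where they will be needed. It is then useful to know how close a controller that reacts to the demand can come to one that foresees it, and how the answer depends on the composition of the fleet.

We study this question in the model of Emerick, Patterson and Bamieh \cite{EPB}. A resource distribution tracks a demand distribution and pays the squared Wasserstein distance between the two, plus $\alpha^2$ times a quadratic motion cost. A Dirac mass in the resource represents an agent and cannot be divided. The masses may differ, as they do in both numerical examples of \cite{EPB}. On the line, the problem is shown there to separate into scalar linear-quadratic (LQ) problems with explicit noncausal solutions. Causal tracking and higher dimensions are the fourth and fifth open directions of that paper. Emerick, Jonas and Bamieh \cite{EJB} propose a causal model-predictive scheme, simulate it with particles of equal mass, and leave its performance analysis open.

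On the line, a simple feedback loses at most a factor of two whatever the masses are. We show that this has no analogue in the plane. Take three agents of masses $1/4,1/4,1/2$, and let a point demand separate slowly into two equal halves. The heavy agent should follow one half and the light agents the other, but nothing indicates which. Now one of the halves slowly divides again. A controller that foresaw this pays almost nothing, because slow motion is cheap. A causal controller has sent the heavy agent to that half with probability $1/2$, and must then exchange agents across a region that contains no demand.

Our main result is that such coincidences between sums of masses, exact or approximate, account for the whole price of causality up to a polynomial factor. Let $\gamma$ be the subset-sum gap of the masses (Definition~\ref{def:gap}), and let $\rho_h$ be the best competitive ratio of a randomized controller that sees the demand $h$ time units ahead. For $N$ indivisible agents in any dimension $n\ge2$, we prove that $\rho_h=\infty$ if $\gamma=0$, and otherwise
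\begin{equation}\label{eq:main}
\max\{1,\Gamma/2\}\le\rho_h\le CN^3\log^2(2N)\,(1+\Gamma),
\end{equation}
where $C$ is an absolute constant and
\begin{equation}\label{eq:Gamma}
\Gamma:=\big(\sqrt\gamma+\gamma h/\alpha\big)^{-1}.
\end{equation}
By the pigeonhole principle, $\gamma$ is exponentially small for \emph{every} choice of $N$ distinct masses of comparable size.

Competitive ratios for LQ control are studied in \cite{GH}. The closest general theory is online optimization with squared movement costs. For $\mu$-strongly convex stage costs with small $\mu$, the optimal ratio has order $\mu^{-1/2}$ \cite{GLSW}, and it was recently found exactly for convex costs with $\mu$-quadratic growth \cite{HYJZ}. Without convexity, the bounds in \cite{LGW,ZJLY} have order $\mu^{-1}$, and \cite{LGW} also treats preview. The Wasserstein cost is not convex in the agent positions. We show that $\gamma$ plays the role of $\mu$, and that the square-root rate holds nevertheless. Our lower bound borrows from \cite{GLSW} the idea of a comparator that drifts slowly against a weak cost. Our upper bound reduces tracking to chasing sets of $w=N^N$ points. The ratios known for total distance in that problem, $O(w^2)$ with randomization \cite{BCR} and $O(2^w)$ without \cite{CT}, are too large to give \eqref{eq:main}, so we prove a bound of order $\log^2w$ for the sum of squared steps.

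Unequal weights are also known to be costly in the $k$-server problem \cite{FR,BEK}, although on uniform metrics the ratio there is bounded in terms of $k$ alone. Separation of subset sums has been used to compare different Wasserstein distances between discrete measures \cite{AV}. We do not know of earlier work relating it to causal tracking.

Our results concern information. The lower bounds apply to centralized controllers with unlimited computing power, and the controllers in the upper bounds are not claimed to be computationally efficient.

Section~\ref{sec:form} states the problem and compares it with the case of the line. Section~\ref{sec:sol} proves \eqref{eq:main} and its deterministic counterpart. Section~\ref{sec:special} finds the optimal cost when $\gamma=0$, and the exponential rates for distinct and for random masses. Section~\ref{sec:concl} lists open questions.

\subsection*{Notation and Preliminaries}

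We write $\W_2$ for the 2-Wasserstein distance \cite{San} and $\delta_\xi$ for the unit mass at $\xi$. The letter $C$ denotes an absolute constant that may change from line to line. For a set $A$ of agents, $m(A):=\sum_{i\in A}m_i$.

\section{Problem Formulation}\label{sec:form}

Let $\Omega\subset\R^n$ be compact and convex with nonempty interior. Except in the comparison that ends this section, $n\ge2$. The model is Problem~2 of \cite{EPB} with a discrete resource and a restriction on information. It has four components.

\textbf{(1)} The \emph{demand} is a measurable family $D_t$, $0\le t\le T$, of probability measures on $\Omega$.

\textbf{(2)} The \emph{resource} consists of $N$ agents with fixed masses $m_i>0$ summing to one. For a configuration $x\in\Omega^N$, put
\[
R_x:=\sum_im_i\delta_{x_i},\qquad \|x\|^2:=\sum_im_i|x_i|^2 .
\]
The initial configuration $x^0$ is arbitrary, with distinct positions. A trajectory $x\in H^1([0,T];\Omega^N)$ is \emph{admissible} if $x(0)=x^0$ and, as in \cite{EPB}, agents that meet stay together.

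\textbf{(3)} The \emph{cost} of a trajectory, for a fixed $\alpha>0$, is
\[
J(x):=\int_0^T\Big(\W_2^2(R_{x(t)},D_t)+\alpha^2\|\dot x(t)\|^2\Big)dt .
\]
Its infimum over admissible trajectories is denoted by $J^*$.

\textbf{(4)} A \emph{controller with preview} $h\in[0,\infty)$ produces an admissible trajectory whose restriction to $[0,t]$ depends on the demand only through its restriction to $[0,t+h]$. It knows all other data, including $T$. Unless it is called deterministic, it may use a random seed, which the demand does not see.

\begin{problem}\label{prob}
Find the infimum $\rho_h$ of the numbers $\rho$ for which some controller with preview $h$ and some $\beta<\infty$ satisfy
\begin{equation}\label{eq:comp}
\E J\le\rho J^*+\beta\qquad\text{for all $T$ and $D$.}
\end{equation}
Find also the corresponding infimum $\rho_h^{\rm det}$ for deterministic controllers. Here $\inf\emptyset=\infty$.
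\end{problem}

Our lower bounds allow any $\beta$, and our upper bounds hold with arbitrarily small $\beta>0$. Both are expressed through the following quantity.

\begin{defn}\label{def:gap}
The \emph{subset-sum gap} of the masses is
\begin{equation}\label{eq:gap}
\gamma:=\min_{A,B}\frac{|m(A)-m(B)|}{m(A)+m(B)},
\end{equation}
where $A,B$ range over sets of agents, not both empty, such that $m_i\ne m_j$ for all $i\in A$ and $j\in B$.
\end{defn}

Thus $\gamma=1$ for identical agents, and $\gamma=0$ exactly when two groups of different composition have the same total mass.

\subsection*{Comparison with the One-Dimensional Case}

When $n=1$, agents keep their left-to-right order. With the agents labeled in that order, the decoupling in \cite[Section~III]{EPB} writes $J$ as a nonnegative constant plus
\[
\sum_im_i\int_0^T\big((x_i-d_i)^2+\alpha^2\dot x_i^2\big)dt ,
\]
where $d_1(t)\le\dots\le d_N(t)$ are computed from $D_t$. The feedback $\alpha\dot x_i=d_i-x_i$ keeps the agents apart. For any admissible $o$, a standard completion of squares gives
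\[
\alpha\tfrac{d}{dt}(x_i-o_i)^2\le(o_i-d_i)^2+\alpha^2\dot o_i^2-(x_i-d_i)^2 .
\]
Integration yields $J(x)\le2J^*$, for all masses.

The demands in our lower bound are supported on a line segment. The second dimension is needed only so that agents can pass one another. Their order then becomes a decision, and a good decision requires knowledge of the future.

\section{Solution in Two and More Dimensions}\label{sec:sol}

We first prove the lower bound. We then pass to discrete time, compare the assignment and motion distances, and construct the controllers. Rescaling time and space multiplies all costs by a common factor. In the proofs, and in all statements before Theorem~\ref{thm:main}, we therefore assume that $\alpha=1$ and that $\Omega$ contains $0$ and a unit vector $\uv$. The preview $h$ then stands for $h/\alpha$.

We will use the inequality
\begin{equation}\label{eq:supp}
\W_2^2(R_x,D)\ge\sum_im_i\dist(x_i,\supp D)^2,
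\end{equation}
which holds because each agent is assigned to points of $\supp D$. The next lemma lets us disregard collisions.

\begin{lem}\label{lem:coll}
Every $x\in H^1([0,T];\Omega^N)$ with $x(0)=x^0$ satisfies $J^*\le J(x)$. Moreover, let $\beta>0$, and suppose that $x$ is linear on each $[k,k+1]$, with that segment chosen at time $k$. Then $x$ can be replaced, using no further information, by an admissible trajectory of cost at most $2J(x)+\beta$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:coll}.
\end{proof}

\subsection{A Demand that Hides the Assignment}\label{sec:lower}

Let $A,B$ attain \eqref{eq:gap}, and put $M:=m(A)+m(B)$. For $G\in\{A,B\}$ and $\theta\in[0,1]$, let $x^G(\theta)$ place the agents of $G$ at $\theta\uv$ and all others at $0$. Define
\[
\widetilde D(\theta):=(1-M/2)\,\delta_0+(M/2)\,\delta_{\theta\uv}.
\]
Since $|m(G)-M/2|=\gamma M/2$, both choices of $G$ satisfy
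\begin{equation}\label{eq:amb}
\W_2^2\big(R_{x^G(\theta)},\widetilde D(\theta)\big)\le\gamma M\theta^2/2 .
\end{equation}

Fix $\zeta\in(0,1/2)$. Choose a configuration $z^G$ with $N$ \emph{distinct} positions on the segment $[0,\uv]$, such that $|z^G_i-x_i^G(1)|\le\zeta$ for all $i$. For $\tau>0$, let
\[
\theta(t):=\frac{\sinh(\sqrt\gamma\,t)}{\sinh(\sqrt\gamma\,\tau)},\qquad 0\le t\le\tau,
\]
with $\theta(t):=t/\tau$ if $\gamma=0$. Since $\ddot\theta=\gamma\theta$ and $\coth s\le1+1/s$,
\begin{equation}\label{eq:profile}
\int_0^\tau(\dot\theta^2+\gamma\theta^2)\,dt=\dot\theta(\tau)\le\sqrt\gamma+1/\tau .
\end{equation}

The demand consists of $P$ cycles, each of duration $4\tau+h$. For each cycle, an independent fair coin selects $G\in\{A,B\}$. We describe the demand together with a reference trajectory $o$, which starts at $x^0$ and knows the coins.
\begin{enumerate}
\item \emph{Gather}, for time $\tau$. The reference moves linearly until all agents are at $0$, and $D_t=R_{o(t)}$.
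\item \emph{Split}, for time $\tau$. The reference is $x^G(\theta)$ and the demand is $\widetilde D(\theta)$, where $\theta$ follows the profile above.
\item \emph{Wait}, on a closed interval of length $h$. The reference is $x^G(1)$ and the demand is $\widetilde D(1)$.
\item \emph{Reveal}, for time $\tau$. The reference moves linearly to $z^G$, and $D_t=R_{o(t)}$.
\item \emph{Hold}, for time $\tau$. The reference rests, and $D_t=R_{z^G}$.
\end{enumerate}
The last stage of the last cycle may be prolonged arbitrarily.

\begin{prop}\label{prop:lower}
Let $c_\Omega:=2+\diam(\Omega)^2$. There is $\tau_0$, independent of $P$, such that for $\tau\ge\tau_0$ every controller with preview $h$ satisfies
\begin{align}
\E J^*&\le P\Big(\frac M2\big(\sqrt\gamma+\gamma h\big)+\frac{c_\Omega}\tau\Big),\label{eq:off}\\
\E J&\ge P\big((1/2-\zeta)^2M-2\zeta\big),\label{eq:on}
\end{align}
with expectations over the coins and the seed. If $\gamma=0$, then $J^*\le Pc_\Omega/\tau$ for every outcome of the coins.
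\end{prop}

\begin{proof}
The reference pays at most $\diam(\Omega)^2/\tau$ to gather, at most $1/\tau$ to reveal, and nothing to hold. By \eqref{eq:amb}, splitting and waiting cost at most
\[
m(G)\int_0^\tau\dot\theta^2dt+\frac{\gamma M}2\Big(\int_0^\tau\theta^2dt+h\Big).
\]
Now $m(G)\le1$ and $\E\,m(G)=M/2$. Together with \eqref{eq:profile} and Lemma~\ref{lem:coll}, this proves both claims about $J^*$.

For \eqref{eq:on}, we use the Modica--Mortola device \cite{MM} of bounding a sum of two squares below by a total derivative. Put
\[
g(s):=\max\{0,\min\{s-\zeta,\,1-\zeta-s\}\}
\]
and $\psi(\xi):=\int_0^{\xi\cdot\uv}g(s)\,ds$. Then $0\le\psi\le\kappa:=(1/2-\zeta)^2$. Let $\sigma_i=1$ if $m_i$ is the mass of some agent in $A$, and $\sigma_i=-1$ otherwise. The function
\[
\Psi(x):=\sum_i\sigma_im_i\psi(x_i)
\]
is unchanged when agents of equal mass are exchanged. It satisfies $|\Psi|\le1/4$ and
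\[
\Psi(z^A)=\kappa\,m(A),\qquad\Psi(z^B)=-\kappa\,m(B).
\]

During stages 3--5, the 1-Lipschitz function $\xi\mapsto g(\xi\cdot\uv)$ vanishes on $\supp D_t$. By \eqref{eq:supp}, any trajectory then pays at rate at least
\begin{equation}\label{eq:rate}
\sum_im_i\big(g(x_i\cdot\uv)^2+|\dot x_i|^2\big)\ge2\Big|\frac d{dt}\Psi(x(t))\Big| .
\end{equation}

If $R_x=R_{z^G}$, each of the $N$ positions of $z^G$ holds exactly one agent of $x$, of the correct mass. Hence $\Psi(x)=\Psi(z^G)$. By compactness, there is $\nu>0$ such that, for both $G$,
\[
\W_2(R_x,R_{z^G})\le\nu\ \Longrightarrow\ |\Psi(x)-\Psi(z^G)|\le\zeta .
\]
Take $\tau_0:=\nu^{-2}$. Fix a cycle, and let $\Psi_0$ be the controller's value of $\Psi$ at the start of stage 3. We claim that its cost in this cycle is at least
\begin{equation}\label{eq:cycle}
2|\Psi_0-\Psi(z^G)|-2\zeta .
\end{equation}
If it comes within Wasserstein distance $\nu$ of the demand during stage 5, this follows from \eqref{eq:rate}. Otherwise stage 5 costs at least $\nu^2\tau\ge1$, which exceeds \eqref{eq:cycle}.

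The demand up to the end of stage 3 does not depend on this cycle's coin. Since that stage lasts $h$, the value $\Psi_0$ is independent of $G$. The expectation of \eqref{eq:cycle} is therefore at least $|\Psi(z^A)-\Psi(z^B)|-2\zeta=\kappa M-2\zeta$. Summing over cycles proves \eqref{eq:on}.
\end{proof}

\subsection{Transformation to Discrete Time}

Two pseudometrics on configurations are relevant:
\[
W(x,y):=\W_2(R_x,R_y),\qquad d(x,y):=\min_\pi\|x-\pi y\| ,
\]
where $\pi$ ranges over the permutations of the agents that preserve mass. The first measures assignment and the second measures motion. Clearly $W\le d$. The gap controls the reverse inequality.

\begin{lem}\label{lem:dist}
If $\gamma>0$, then $d\le\lambda W$, where $\lambda:=2N/\sqrt\gamma$.
\end{lem}

\begin{proof}
Consider the at most $2N$ positions occupied in $x$ or $y$. For $r\ge0$, join two positions if their distance is at most $r$, and call the connected components $r$-clusters. They have diameter at most $2Nr$ and merge as $r$ grows.

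Increase $r$ from zero. Whenever a cluster contains an unmatched agent of $x$ and an unmatched agent of $y$ of equal mass, match them. This ends with a mass-preserving permutation. Let $r_i$ be the level at which agent $i$ of $x$ is matched. The mass left unmatched after level $r$, in either configuration, is $u(r):=\sum_{i:r_i>r}m_i$.

In an $r$-cluster $Z$, let $A_Z$ and $B_Z$ be the agents of $x$ and $y$ that remain unmatched. They have no mass value in common. Matched pairs cancel, so
\begin{align*}
|R_x(Z)-R_y(Z)|&=|m(A_Z)-m(B_Z)|\\
&\ge\gamma\big(m(A_Z)+m(B_Z)\big).
\end{align*}
Any transport plan must therefore carry mass at least $\frac12\sum_Z|R_x(Z)-R_y(Z)|\ge\gamma u(r)$ between different clusters, and hence over a distance greater than $r$. Thus
\[
W(x,y)^2\ge\gamma\int_0^\infty2r\,u(r)\,dr=\gamma\sum_im_ir_i^2 .
\]
On the other hand, $d(x,y)^2\le(2N)^2\sum_im_ir_i^2$.
\end{proof}

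Let $K:=\lfloor T\rfloor$. For $1\le k\le K$, summarize the demand by a configuration
\[
y_k\in\arg\min_{y\in\Omega^N}\int_{k-1}^k\W_2^2(R_y,D_t)\,dt .
\]
For a sequence of configurations $z_0,\dots,z_K$, define
\[
s_k(z):=d(z_{k-1},z_k)+W(z_k,y_k).
\]
The \emph{cost} of $z$ on a set of rounds is the sum of $s_k(z)^2$ over those rounds. Write $S(z)$ for its total cost, and $S^*$ for the minimum of $S$ subject to $z_0=x^0$.

\begin{lem}\label{lem:sample}
We have $S^*\le25J^*$. Conversely, every sequence with $z_0=x^0$ gives a piecewise linear trajectory of cost at most $C(S(z)+J^*)$, whose segment on $[k,k+1]$ is determined by $z_0,\dots,z_k$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

It now suffices to choose each $z_k$ from $y_1,\dots,y_{k+\lfloor h\rfloor}$ so that $\E S(z)$ is comparable to $S^*$. We call such a choice a \emph{rule with preview $h$}.

\subsection{Tracking over a Block of Rounds}

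The rule $z_k=y_k$ can exchange groups of agents in every round. To avoid this, we keep a set of candidate configurations and abandon a choice only when the observations refute it. The following lemma does this in general. It uses recursion and doubling, as in layered graph traversal \cite{FFK}, together with the random elimination argument familiar from uniform task systems \cite{BLS}.

\begin{lem}\label{lem:chase}
Let $a$ be a point of a pseudometric space $(Y,\Delta)$. A fixed sequence of nonempty sets $F_1,\dots,F_L\subset Y$, each of size at most $w$, is revealed one set at a time, with $L$ and $w$ known. Let $\ell^*$ be the least length $\sum_k\Delta(u_{k-1},u_k)$ of a path with $u_0=a$ and $u_k\in F_k$. One can choose $z_k\in F_k$ as the sets arrive, with $z_0=a$, so that $\Delta(a,z_k)\le4\ell^*$ and
\[
\E\sum_{k=1}^L\Delta(z_{k-1},z_k)^2\le CH^2(\ell^*)^2 .
\]
Here $H=\lceil1+\ln w\rceil$ with randomization, and $H=w$ without.
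\end{lem}

\begin{proof}
See Appendix~\ref{app:chase}.
\end{proof}

From now on $w=N^N$. Thus $H=\lceil1+N\ln N\rceil$ for randomized rules and $H=N^N$ for deterministic ones.

\begin{lem}\label{lem:block}
Consider a block of rounds $j+1,\dots,j+L$ and a starting configuration $z_j=a$. For any masses, there is a rule without preview with the following property. For every sequence $o$, set
\[
\ell:=d(a,o_j)+6\sum_{k=j+1}^{j+L}s_k(o).
\]
Then the expected cost of the rule on the block is at most $CH^2\ell^2$, and $d(a,z_k)\le4\ell$ throughout the block.
\end{lem}

\begin{proof}
Let $F_k$ consist of the configurations in which every agent occupies one of the positions of $y_k$. There are at most $N^N$ of them. Let $Y$ be the disjoint union of $\{a\}$ and the $F_k$. Put $c(a):=0$, and $c(u):=W(u,y_k)$ for $u\in F_k$. For distinct $u,u'\in Y$, define
\[
\Delta(u,u'):=c(u)+d(u,u')+c(u').
\]
This is a pseudometric, and $s_k(z)\le\Delta(z_{k-1},z_k)$.

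Obtain $u_k\in F_k$ by moving each agent of $o_k$ to the nearest position of $y_k$. By \eqref{eq:supp}, $d(o_k,u_k)\le W(o_k,y_k)$, and so $c(u_k)\le2W(o_k,y_k)$. Each $u_k$ belongs to at most two steps of the path $a,u_{j+1},\dots,u_{j+L}$. Its length is thus at most
\[
d(a,o_j)+\sum_k\big(d(o_{k-1},o_k)+6W(o_k,y_k)\big)\le\ell .
\]
Apply Lemma~\ref{lem:chase}.
\end{proof}

\subsection{Solution to the Original Problem}

Blocks can be joined because any two cheap sequences must come close to each other. Suppose that $\gamma>0$, and that $p$ and $o$ each cost at most $\Sigma$ on a block of $L$ rounds. Lemma~\ref{lem:dist} gives $d(p_k,o_k)\le\lambda(s_k(p)+s_k(o))$. By the Cauchy--Schwarz inequality, on this block,
\begin{equation}\label{eq:meet}
\sum_ks_k(o)\le\sqrt{L\Sigma},\quad\min_kd(p_k,o_k)\le2\lambda\sqrt{\Sigma/L},
\end{equation}
and the first inequality also holds for $p$.

\begin{prop}\label{prop:upper}
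Let $\gamma>0$. There is a rule without preview with $\E S(z)\le CH^2\lambda S^*$. There is also a deterministic rule with preview $h$ with $S(z)\le C\big(1+\lambda^2/(1+h)\big)S^*$.
\end{prop}

\begin{proof}
Let $o$ attain $S^*$. Divide the rounds into consecutive blocks of length $L$, the last possibly shorter. Let $S_b$ be the cost of $o$ on block $b$, with $S_b:=0$ if there is no such block.

\emph{Without preview.} Take $L:=\lceil\lambda\rceil$ and $a_1:=x^0$. For $b\ge2$, find a sequence of least cost on block $b-1$, with a free starting point, and let $a_b$ be its endpoint. This uses only past data, and the sequence costs at most $S_{b-1}$. Follow it and $o$ from their closest round to the end of the block. By \eqref{eq:meet},
\begin{equation}\label{eq:anchor}
d(a_b,o_{(b-1)L})\le4\sqrt{LS_{b-1}} .
\end{equation}
This also holds for $b=1$.

On block $b$, use the outputs of Lemma~\ref{lem:block} started from $a_b$. Its bounds hold with
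\[
\ell_b:=4\sqrt{LS_{b-1}}+6\sqrt{LS_b}
\]
in place of $\ell$. For $b\ge2$ the actual previous configuration is $z_{(b-1)L}$, so the first step is longer by at most $d(z_{(b-1)L},a_b)$. By \eqref{eq:meet} and \eqref{eq:anchor}, $d(a_{b-1},a_b)\le\ell_{b-1}$. Hence this extra length is at most $5\ell_{b-1}$. Altogether,
\[
\E S(z)\le CH^2\sum_b\ell_b^2\le CH^2\lambda S^* .
\]

\emph{With preview.} If $h<2$, take $z_k=y_k$. With $s_0(o):=0$, Lemma~\ref{lem:dist} gives $s_k(z)\le\lambda(s_{k-1}(o)+s_k(o))$. Thus $S(z)\le4\lambda^2S^*$.

If $h\ge2$, take $L:=\lfloor h/2\rfloor$ and use overlapping finite-horizon plans, in the spirit of \cite{LGW}. Let $p^b$ minimize the cost on blocks $b$ and $b+1$. Its starting point is $x^0$ for $b=1$ and is free otherwise. This plan costs at most $S_b+S_{b+1}$, and it is known in the first round of block $b$.

Follow $p^1$ on block 1. In each complete block $b\ge2$, change from $p^{b-1}$ to $p^b$ in the round $k$ in which they are closest. In an incomplete last block, make no change. At a change,
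\[
s_k(z)\le s_k(p^{b-1})+s_k(p^b)+d(p_k^{b-1},p_k^b).
\]
By \eqref{eq:meet}, the square of the last term is at most $4\lambda^2(S_{b-1}+S_b+S_{b+1})/L$. Summing gives $S(z)\le C(1+\lambda^2/L)S^*$.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Let $n\ge2$, $\alpha>0$ and $0\le h<\infty$. If $\gamma=0$, then $\rho_h=\rho_h^{\rm det}=\infty$. If $\gamma>0$ and $\Gamma$ is given by \eqref{eq:Gamma}, then
\[
\max\{1,\Gamma/2\}\le\rho_h\le CN^3\log^2(2N)\,(1+\Gamma).
\]
Moreover, $\rho_h\le\rho_h^{\rm det}$ and
\[
\rho_h^{\rm det}\le C\min\Big\{N^{2N+1}(1+\Gamma),\,1+\frac{N^2}{\gamma(1+h/\alpha)}\Big\}.
\]
\end{thm}

\begin{proof}
Suppose that \eqref{eq:comp} holds. A constant uniform demand has $J^*\to\infty$ as $T\to\infty$, so $\rho\ge1$. Next, average \eqref{eq:comp} over the demands of Proposition~\ref{prop:lower} and divide by $P$. Let $P\to\infty$, then $\tau\to\infty$, and then $\zeta\to0$. The result is
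\[
M/4\le\rho\,(M/2)\big(\sqrt\gamma+\gamma h\big).
\]
This is impossible if $\gamma=0$, and otherwise gives $\rho\ge\Gamma/2$.

By Lemmas~\ref{lem:coll} and~\ref{lem:sample}, the two rules of Proposition~\ref{prop:upper} give controllers with the same ratios up to absolute constants. The second rule gives the last bound in the theorem. If $h\le\gamma^{-1/2}$, then $\lambda\le4N\Gamma$, and we use the first rule. If $h>\gamma^{-1/2}$, then $\lambda^2/(1+h)\le8N^2\Gamma$, and we use the second. Substituting the two values of $H$ proves the remaining bounds.
\end{proof}

For fixed $N$ and small $\gamma$, the theorem identifies two time scales. Preview shorter than $\alpha/\sqrt\gamma$ does not change the order of the ratio. Preview of order $\alpha/\gamma$ is necessary and sufficient to keep it bounded. In the one-dimensional solution of \cite{EPB}, by contrast, the influence of future demand decays on the time scale $\alpha$ for all masses.

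The ratio is also discontinuous in the masses. For identical agents, $d=W$ by Birkhoff's theorem, so the rule $z_k=y_k$ has a ratio bounded independently of $N$. For two agents of masses $1/2\pm\eta$, we have $\gamma=2\eta$, and $\rho_0$ has order $\eta^{-1/2}$ as $\eta\downarrow0$.

Some polynomial factor in the upper bound is necessary.

\begin{prop}\label{prop:stones}
For $n\ge2$ and every $N\ge3$, there are masses with $\gamma>0$ and $\rho_0\ge\frac15\sqrt{(N-1)/\gamma}$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:stones}.
\end{proof}

\section{Special Cases: Equal Sums and Distinct Masses}\label{sec:special}

\subsection{Equal Subset Sums}

The case $\gamma=0$ includes every fleet with two unequal capacities in rational ratio, once there are enough agents of each kind. Although the competitive ratio is then infinite, the worst-case cost can still be determined. For a given preview $h$, define
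\[
V_T(\varepsilon):=\inf_{\text{controllers}}\ \sup_{D:\,J^*\le\varepsilon T}\ \frac{\E J}T .
\]
The controller in this definition may depend on $\varepsilon$.

\begin{thm}\label{thm:sqrt}
Let $n\ge2$, $\gamma=0$ and $0\le h<\infty$. There are $c_1,c_2>0$, depending only on the masses, $\Omega$, $\alpha$ and $h$, such that
\[
c_1\sqrt\varepsilon\le V_T(\varepsilon)\le c_2\sqrt\varepsilon
\]
whenever $0<\varepsilon\le1$ and $T\ge c_2/\sqrt\varepsilon$. The upper bound is achieved by a deterministic controller without preview.
\end{thm}

\begin{proof}
After the rescaling of Section~\ref{sec:sol}, $\varepsilon$ still ranges over a bounded interval. Fix $\zeta$ so that the bracket in \eqref{eq:on} is positive. For a small constant $c>0$ and $T\ge1/(c\sqrt\varepsilon)$, take
\[
P:=\lfloor c\sqrt\varepsilon\,T\rfloor\ge c\sqrt\varepsilon\,T/2,\qquad\tau:=T/(5P).
\]
Then $\tau\ge1/(5c\sqrt\varepsilon)\ge\max\{\tau_0,h\}$ if $c$ is small enough, so the $P$ cycles fit into $[0,T]$. Every outcome has $J^*\le5c_\Omega c^2\varepsilon T\le\varepsilon T$, again for small $c$. The lower bound now follows from \eqref{eq:on}.

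For the upper bound, apply the deterministic version of Lemma~\ref{lem:block} to blocks of length $L:=\lceil\varepsilon^{-1/2}\rceil$, starting each from the current configuration. On block $b$, we have $\ell\le\diam(\Omega)+6\sqrt{LS_b}$. Therefore
\[
S(z)\le CH^2\big((T/L+1)\diam(\Omega)^2+LS^*\big).
\]
Since $S^*\le25\varepsilon T$, this is at most a constant times $\sqrt\varepsilon\,T$. Lemmas~\ref{lem:coll} and~\ref{lem:sample} complete the proof.
\end{proof}

\subsection{Distinct Masses}

One might try to avoid equal sums by giving every agent a different mass. Approximate coincidences are then unavoidable unless the masses vary widely.

\begin{thm}\label{thm:exp}
Let $n\ge2$ and $N\ge2$.
\begin{enumerate}
\item If the masses are pairwise distinct, then
\[
\rho_0\ge\tfrac12\sqrt{(2^N-1)\min\nolimits_im_i}\,.
\]
If they also lie within a factor of two of each other, then $\rho_0\ge\sqrt{(2^N-1)/(8N)}$.
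\item The masses $m_i\propto2^N+2^{i-1}$, which satisfy both conditions, have $\rho_0\le2^{N/2}N^{O(1)}$.
\item If the masses are proportional to independent uniform variables on $[0,1]$, then $\rho_0=3^{N/2+o(N)}$ with probability tending to one as $N\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $\gamma$.

1) The $2^N$ subset sums lie in $[0,1]$, so two of them differ by at most $1/(2^N-1)$. Remove the common agents from the two subsets. This leaves a pair allowed in \eqref{eq:gap}, whose denominator is at least $\min_im_i$. Under the second condition, $\min_im_i\ge1/(2N)$.

2) The integers $2^N+2^{i-1}$ have subset sums that are distinct modulo $2^N$. Their total is less than $(N+1)2^N$. Hence $\gamma\ge2^{-N}/(N+1)$.

3) Appendix~\ref{app:random} shows that $\gamma=3^{-N+o(N)}$ with probability tending to one.
\end{proof}

The dependence on the smallest mass cannot be dropped. For $m_i\propto3^i$, each agent is more than twice as heavy as all lighter agents together. Thus $\gamma\ge1/3$, and $\rho_0$ is at most polynomial in $N$.

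\section{Conclusion}\label{sec:concl}

For indivisible agents in two or more dimensions, the noncausal optimum of \cite{EPB} can be matched within a constant factor by a causal controller exactly when no two groups of different composition have equal mass. The gap between such sums determines the best randomized ratio, for every preview, up to a polynomial in the number of agents. Three questions remain open.
1) The worst-case value of $\rho_0\sqrt\gamma$ for $N$ agents has order between $N^{1/2}$ and $N^3\log^2N$. What is the correct order?
2) Our deterministic bounds are sharp in $\gamma$ and $h$ for fixed $N$. Can the factor $N^{2N+1}$ be replaced by a polynomial?
3) The lower bound uses exact capacities. How much spare capacity is needed to remove the dependence on $\gamma$?

\appendices

\section{Proof of Lemma~\ref{lem:coll}}\label{app:coll}

Consider a piecewise linear path starting at $x^0$. We perturb its nodes in order. Suppose that the current perturbed node $u$ has distinct positions. Agents $i$ and $j$ collide on the segment from $u$ to $u'$ only if $u_i'-u_j'$ is a nonpositive multiple of $u_i-u_j$. Since $n\ge2$, this excludes a null set of $u'$. Every point of $\Omega^N$ is a limit of interior points. We can therefore choose $u'\in\Omega^N$, as close as we wish to the next intended node, so that the segment has no collision. The resulting path is admissible.

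By the triangle inequality,
\[
\big|\sqrt{J(x)}-\sqrt{J(\tilde x)}\big|^2\le\int_0^T\big(\|x-\tilde x\|^2+\|\dot x-\dot{\tilde x}\|^2\big)dt .
\]
Piecewise linear interpolants of an $H^1$ path stay in $\Omega^N$ and converge to it in $H^1$. This proves the first claim. For the second, perturb the node at time $k$ by at most $\epsilon2^{-k}$. The right side above is then at most $C\epsilon^2$, uniformly in $T$. Hence $J(\tilde x)\le2J(x)+\beta$ for small $\epsilon$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Let $o$ be any admissible trajectory and put $o_k:=o(k)$. Let $J_k$ be its cost on $I_k:=[k-1,k]\cap[0,T]$. For a configuration or trajectory $u$, write $|u|_k$ for the $L^2(I_k)$ norm of $\W_2(R_u,D_t)$.

Any two values of $o$ on $I_k$ differ in norm by at most $\sqrt{J_k}$. Therefore
\[
|o_k|_k\le2\sqrt{J_k},\qquad|o_k|_{k+1}\le2\sqrt{J_{k+1}} .
\]
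For $1\le k\le K$, the choice of $y_k$ gives
\[
W(o_k,y_k)\le|o_k|_k+|y_k|_k\le4\sqrt{J_k}.
\]
Thus $s_k(o)\le5\sqrt{J_k}$, and $S^*\le25J(o)$.

Given $z$, successively relabel agents of equal mass in $z_k$ so that $\|z_k-z_{k-1}\|=d(z_{k-1},z_k)$. This changes no $s_k(z)$. Let $x$ rest at $x^0$ on $I_1$, at cost at most $4J_1$. For $k\ge1$, let it move linearly from $z_{k-1}$ to $z_k$ on $[k,k+1]$, stopping at time $T$. On $I_{k+1}$ its speed is at most $s_k(z)$, and also $W(x(t),y_k)\le s_k(z)$. Hence
\[
|x|_{k+1}\le s_k(z)+4\sqrt{J_k}+2\sqrt{J_{k+1}} .
\]
Squaring and summing gives $J(x)\le C(S(z)+J(o))$. Take the infimum over $o$ in both estimates. \hfill$\square$

\section{Proof of Lemma~\ref{lem:chase}}\label{app:chase}

Put $F_0:=\{a\}$ and $q:=2H$, and fix an integer $i_0\ge1$ with $q^{2i_0}\ge L$. A \emph{guess} is a triple $\gs=(j,u,\ell)$ with $u\in F_j$ and $\ell>0$. For $k\ge j$, let $E_k(\gs)\subset F_k$ be the set of endpoints of paths of length at most $\ell$ that start at $u$ and visit $F_{j+1},\dots,F_k$. In particular, $E_j(\gs)=\{u\}$. The guess is \emph{alive} in round $k$ if $E_k(\gs)\ne\emptyset$. This can be decided in round $k$, and a dead guess stays dead.

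\emph{The procedure.} A \emph{call} to $\gs$ has a depth between $0$ and $i_0$. It starts in a round in which $\gs$ is alive. It outputs a point of $F_k$ in each round $k$, until $\gs$ dies or its parent call ends.

At depth $i_0$, the call outputs any point of $E_k(\gs)$. At depth $i<i_0$, it works in phases, the first of which starts with the call. A phase starting in round $k$ has as its \emph{children} the guesses
\[
(k,u',\ell/q),\qquad u'\in E_k(\gs).
\]
They are put in a fresh uniformly random order, or in any order in the deterministic case. In each round, the output is that of a call at depth $i+1$ to the first child still alive. A new such call starts whenever that child changes. If all children are dead in some round and $\gs$ is alive, a new phase starts in that round.

The procedure has three properties.

(a) \emph{Every output of a call to $(j,u,\ell)$ is within $2\ell$ of $u$.} This is clear at depth $i_0$. It follows at the other depths by induction, since $\ell+2\ell/q\le2\ell$.

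(b) \emph{A call has at most $q$ phases.} Suppose that phases start in rounds $k_1<\dots<k_f$, with $f\ge2$. Take a path witnessing that $\gs$ is alive in round $k_f$. For $r<f$, its point in round $k_r$ lies in $E_{k_r}(\gs)$ and so defines a child of phase $r$. That child is dead in round $k_{r+1}$. The path therefore has length greater than $\ell/q$ between these two rounds. Hence $(f-1)\ell/q<\ell$, that is, $f\le q$.

(c) \emph{Given the history at its start, a phase makes at most $H$ calls in expectation.} This is immediate for $H=w$. In the randomized case, the children and their death times do not depend on their order. The child in position $r$ is called only if it strictly outlives all earlier children, which has probability at most $1/r$. Finally, $\sum_{r\le w}1/r\le H$.

\emph{The cost of one call at depth zero.} Let the call have length parameter $\ell$. By (b) and (c), it generates at most $(qH)^i$ calls at depth $i$ in expectation. Consider any of its rounds after the first. Let $i$ be the largest depth at which the running call is the same as in the previous round. By (a), the step has length at most $4\ell q^{-i}$. If $i<i_0$, a call at depth $i+1$ starts in this round, and we charge the step to that call. There are at most $L$ rounds with $i=i_0$. The expected sum of the squares of all these steps is thus at most
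\[
16\ell^2\Big(Lq^{-2i_0}+\sum_{i\ge0}(qH)^{i+1}q^{-2i}\Big)\le16\ell^2(1+4H^2).
\]

\emph{Doubling.} Let $\ell_k^*$ be the least length of a path from $a$ through $F_1,\dots,F_k$. It is nondecreasing in $k$. While $\ell_k^*=0$, output the endpoint of a path of length zero. Afterwards, run a call at depth zero to $(0,a,\ell)$, where $\ell$ is the least integer power of two with $\ell\ge\ell_k^*$. Start a new call whenever $\ell$ changes.

We always have $\ell<2\ell^*$, so (a) gives $\Delta(a,z_k)\le4\ell^*$. The first step of each such call has length at most $4\ell$. The values of $\ell$ used are distinct powers of two, so their squares sum to at most $C(\ell^*)^2$. This proves the lemma. \hfill$\square$

\section{Proof of Proposition~\ref{prop:stones}}\label{app:stones}

For small $\eta>0$, take $m_3=\dots=m_N=2\eta$ and $m_1-m_2=\eta$. Every numerator in \eqref{eq:gap} is either a nonzero multiple of $\eta$ or at least $1/2-O(N\eta)$. Hence $\gamma\ge\eta$.

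Use the cycles of Section~\ref{sec:lower} with $A=\{1\}$ and $B=\{2\}$, modified as follows. During the split, place the light agents at the points $j\theta\uv/(N-1)$, $1\le j\le N-2$, in the reference. Give the demand an atom of mass $2\eta$ at each of these points, and atoms of mass $M/2$ at $0$ and $\theta\uv$. The imbalance $\eta/2$ can be relayed across the $N-1$ short gaps. The assignment cost is therefore at most $\gamma'\theta^2$, where $\gamma':=\eta/(N-1)$. With $\gamma'$ in place of $\gamma$ in the profile, the split costs at most $\sqrt{\gamma'}+1/\tau$.

Let the wait last one time unit, with demand $\widetilde D(1)$ as before. During it, the light reference agents return linearly to $0$. This stage costs $O(N\eta)$.

The demand through stage 3 is still independent of the current coin, and the proof of \eqref{eq:on} is unchanged. Taking limits as in Theorem~\ref{thm:main} gives
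\[
\rho_0\ge\frac{M/4}{\sqrt{\eta/(N-1)}+O(N\eta)} .
\]
For small $\eta$, this is at least $\frac15\sqrt{(N-1)/\eta}$, and $\eta\le\gamma$. \hfill$\square$

\section{The Gap of Random Masses}\label{app:random}

The threshold $3^N$ for equal subset sums of random numbers is known \cite{CJRS}. We give a short proof of the form needed here. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. They are almost surely distinct, so
\[
\gamma=\min_{k\in\{-1,0,1\}^N\setminus\{0\}}\frac{|k\cdot\xi|}{\sum_i|k_i|\xi_i}.
\]
For a nonzero integer vector $k$, conditioning on all but one coordinate gives
\begin{equation}\label{eq:small}
\Pr(|k\cdot\xi|\le s)\le2s .
\end{equation}
A union bound with $s=3^{-N}/N$ shows that $\gamma\ge3^{-N}/N^2$ with probability at least $1-2/N$.

For the reverse inequality, set aside $\lceil\ln^2N\rceil$ groups of $\lceil10\sqrt N\rceil$ variables. Let $\xi'$ be the remaining $N'=N-o(N)$ variables, and put $\epsilon:=3^{-N'}$. By Chebyshev's inequality, at least half of the vectors $k\in\{-1,0,1\}^{N'}$ satisfy $|k\cdot\xi'|\le2\sqrt N$. Let $f$ be the sum, over these $k$, of the indicators of $[k\cdot\xi'-\epsilon,\,k\cdot\xi'+\epsilon]$. Then $\int f\ge1$, and by \eqref{eq:small},
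\[
\E\int f^2\le2\epsilon\big(3^{N'}+4\epsilon\,9^{N'}\big)=10 .
\]
With probability tending to one, $\int f^2\le\ln N$. Condition on such a $\xi'$. Since $f$ is even, the Cauchy--Schwarz inequality shows that $U:=\{s>0:f(s)>0\}$ has measure $|U|\ge1/(2\ln N)$.

The partial sums of an infinite independent uniform sequence have renewal density $e^s$ on $[0,1]$. For $s>1$, the density equals its own average over $[s-1,s]$. It therefore always lies between $1$ and $e$. The expected number of visits to $U$ is at least $|U|$, and it is at most $1+e|U|$ given that there is a visit. A visit thus occurs with probability at least
\[
\frac{|U|}{1+e|U|}\ge\frac1{2\ln N+e}.
\]
Now $U\subset[0,2\sqrt N+1]$. Keeping only the first $\lceil10\sqrt N\rceil$ terms changes this probability by $O(N^{-1/2})$, by Chebyshev's inequality.

The groups set aside are independent. With probability tending to one, some group therefore has a partial sum in $U$. This gives a nonzero $k\in\{-1,0,1\}^N$ with $|k\cdot\xi|\le\epsilon$. Also $\min_i\xi_i\ge N^{-2}$ with probability at least $1-1/N$. On these events, $\gamma\le N^2\epsilon=3^{-N+o(N)}$. \hfill$\square$

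\end{document}
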